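# The Degree of Approximation of Piecewise Smooth Decision Regions by Polynomials or Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a decision region in $[-1,1]^n$ can be approximated by the set on which a polynomial of degree $d$ is nonnegative. Suppose that the decision boundary lies in finitely many hypersurfaces of Hölder smoothness $s\ge1$, which may meet in any way. Then the worst case misclassified volume has exact order $d^{-s}$. For boundaries made of finitely many compact $C^\infty$ pieces, the error therefore decays faster than every power of $d$, whereas Blackmore, Williamson and Mareels obtained exponents up to $1$. For logistic networks with one hidden layer of $N$ nodes, we show that the order is $N^{-s/(n-1)}$ up to logarithmic factors.

**Keywords:** Rate of approximation; Decision region; Polynomial threshold function; Piecewise smooth boundary; Neural networks.

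## 1 Introduction

A rule which sorts points of $\mathbb R^n$ into two classes is determined by the set $D$ of points that it accepts. Equivalently, it is determined by the discriminant function

$$y_D(x)=\begin{cases}1&\text{if }x\in D,\\-1&\text{if }x\notin D.\end{cases}$$

A learning algorithm typically replaces the decision region $D$ by the *positive domain* $\{x:P(x)\ge0\}$ of a polynomial or neural network $P$. Only the sign of $P$ matters, so good classification may be possible even though $y_D$ is a difficult function to approximate.

Blackmore, Williamson and Mareels [3] studied the misclassified volume when $\partial D$ is a finite union of smooth manifolds. By smoothing $y_D$ and applying Jackson's Theorem, they showed that polynomials of degree $d$ give error $O(d^{-r})$ for every $r<1$. The journal version [4] reaches $r=1$. They asked whether successively stronger conditions on $D$ give successively better exponents. They also pointed out that lower bounds are needed in order to compare polynomials with networks.

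When $\partial D$ is a single closed hypersurface of smoothness $s$, Jackson's Theorem can be applied to a regular defining function, and this gives $O(d^{-s})$. Lerario and Stecconi [12] use approximation of defining functions to bound the degree of an isotopic algebraic hypersurface. For general convex bodies, Kroó [11] obtains order $1/d$ using convex polynomials. Corners can be treated with Newman's rational approximation of the sign function [15], by clearing denominators as in Beigel, Reingold and Spielman [2]; see also Klivans and Servedio [10] and Sherstov [17]. Combined with Jackson's Theorem, that method gives $O((\log d/d)^s)$, provided that membership of $D$ is determined by the sides of finitely many smooth graphs on which a point lies.

The sides of the bounding hypersurfaces need not determine membership, however. Two smooth curves can enclose infinitely many lenses, and $D$ may contain an arbitrary selection of them. A general result must distinguish connected components of the complement of the hypersurfaces, and a sharp result must avoid the logarithm.

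For neural networks, Petersen and Voigtlaender [16] approximate indicator functions of regions with boundary smoothness $s$ to $L^1$ error $O(N^{-s/(n-1)})$. They use ReLU networks with $N$ weights, whose depth grows with $s$. Imaizumi and Fukumizu [8] treat regions cut out by several graphs, using deep networks with more general activation functions. With one hidden layer, the classical rate for functions of smoothness $s$ is Mhaskar's $O(N^{-s/n})$ [14].

In this paper we replace the hypersurfaces, on each ball of radius about $1/d$, by their Taylor polynomials. On each ball we construct a polynomial of degree $O(\log d)$ which has the correct sign except within $O(d^{-s})$ of the boundary. These local discriminants vary enormously in size, so a weighted sum of them need not have the correct sign. The main step is to construct them all with nearly the same size at each point. They can then be added with rapidly decreasing polynomial weights of degree $O(d)$, and the logarithm is added to the degree instead of multiplying it.

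Section 2 defines the classes of decision regions and reduces the approximation problem to a separation problem. Section 3 constructs the local discriminants. Section 4 contains our main result, Theorem 4.2, which gives error $O(d^{-s})$ with no assumption on how the hypersurfaces meet. In particular the bound of [3] holds for every $r>0$ when the pieces of the boundary are compact. Theorem 4.4 shows that these results are best possible. Section 5 gives upper and lower bounds for logistic networks and compares them with the polynomial bounds. Section 6 lists some remaining questions.

## 2 Measuring Approximation Error

### 2.1 The Approximation Problem

Let $n\ge2$ and $X=[-1,1]^n$. A decision region is a closed set $D\subset X$, and $\partial D$ is its boundary in $\mathbb R^n$. We ignore the empty region, which is the positive domain of a negative constant. The misclassified volume, and the error of best approximation from a class $\mathcal C$ of subsets of $X$, are

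$$V(D,\Sigma):=\operatorname{vol}(D\triangle\Sigma),\qquad e(D,\mathcal C):=\inf_{\Sigma\in\mathcal C}V(D,\Sigma).$$

We write $x(i)$ for the $i$-th component of $x$, and $\|x\|$ for its Euclidean norm.

Fix a real number $s\ge1$ and put $k=\lceil s\rceil-1$. For $g\in C^k(\mathbb R^n)$, let $\|g\|_s$ be the least $L$ such that, for all $x$ and $x'$,

$$|\partial^\beta g(x)|\le L\quad(|\beta|\le k),\qquad |\partial^\beta g(x)-\partial^\beta g(x')|\le L\|x-x'\|^{s-k}\quad(|\beta|=k).$$

**Definition 2.1** *Let $m\ge2n$ and $L\ge1$. The class $\mathcal D(s,m,L)$ consists of the decision regions $D$ for which*

$$\partial D\subset Z:=\bigcup_{i=1}^m\{x:f_i(x)=0\},\qquad f_i(x)=x(j_i)-g_i(x),$$

*for some indices $j_i$ and functions $g_i$, where $g_i$ does not depend on $x(j_i)$ and $\|g_i\|_s\le L$.*

The conditions $m\ge2n$ and $L\ge1$ leave room for the faces of $X$. From now on $c$ and $C$ denote positive constants which depend only on $n,s,m,L$, unless other dependence is shown. Their values may change from one occurrence to the next.

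We call $\partial D$ *piecewise smooth* if it is a finite union of compact sets, each contained in an $(n-1)$ dimensional $C^\infty$ submanifold of $\mathbb R^n$. This includes all finite unions of compact $(n-1)$ dimensional submanifolds with boundary or corners. Compactness of the pieces is not stated in [3], but is implicit in the appeal there to Weyl's tube formula. We show at the end of Section 4 that no exponent above $1$ is possible without it.

**Lemma 2.2** *If $\partial D$ is piecewise smooth, then for every $s\ge1$ there exist $m$ and $L$ such that $D\in\mathcal D(s,m,L)$.*

**Proof** By the implicit function theorem, each piece lies, near each of its points, in the graph of a smooth function of $n-1$ of the coordinates. After shrinking the neighbourhood and multiplying by a cutoff, we may take this function to be globally defined and compactly supported. Finitely many neighbourhoods cover each piece. ∎

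### 2.2 Corridor Size

Let $D\in\mathcal D(s,m,L)$, and fix $f_1,\dots,f_m$ as in Definition 2.1. We use two kinds of corridor:

$$\partial D+\delta:=\{x:\operatorname{dist}(x,\partial D)\le\delta\},\qquad Z_\varepsilon:=\{x:\min_i|f_i(x)|\le\varepsilon\}.$$

**Lemma 2.3** *If $I$ is a cube of side $\ell$ with edges parallel to the axes, then $\operatorname{vol}(Z_\varepsilon\cap I)\le2m\varepsilon\ell^{n-1}$. Also $\operatorname{vol}(\partial D+\delta)\le C\delta$ for $0<\delta\le1$.*

**Proof** Every line in direction $j_i$ meets $\{|f_i|\le\varepsilon\}$ in an interval of length $2\varepsilon$. This gives the first bound. The $f_i$ have Lipschitz constants at most $C$, so $\partial D+\delta\subset Z_{C\delta}\cap[-2,2]^n$. This gives the second. ∎

### 2.3 Relating V to Separation

By Lemma 2.3 it is enough to classify correctly outside a corridor. The following definition isolates what the construction needs. Put $\lambda=3m\sqrt n$.

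**Definition 2.4** *A pair $(U_+,U_-)$ of subsets of $X$ is* $\varepsilon$-separated *if for every $x\in U_+$ there is a vector $v$ with $\|v\|\le\lambda\varepsilon$ such that*

1. *$x+v\notin Z_{2\varepsilon}$, and*
2. *for every $x'\in U_-$, every path from $x+v$ to $x'+v$ meets $Z$.*

The shift $v$ allows us to handle points which are close to $Z$ but far from $\partial D$.

**Lemma 2.5** *The following pairs are $\varepsilon$-separated:*

1. *$U_\pm=\{x\in X:y_D(x)=\pm1,\ \operatorname{dist}(x,\partial D)\ge2\lambda\varepsilon\}$;*
2. *$U_+=D\setminus Z_{2\varepsilon}$ and $U_-=X\setminus D$;*
3. *$U_+=(X\setminus D)\setminus Z_{2\varepsilon}$ and $U_-=D$.*

**Proof** A path between $D$ and its complement meets $\partial D\subset Z$. For the last two pairs we can therefore take $v=0$.

For the first pair, Lemma 2.3 shows that $Z_{2\varepsilon}$ does not cover the cube with centre $x$ and side $5m\varepsilon$. Choose $x+v$ in this cube and outside $Z_{2\varepsilon}$. Then $\|v\|\le\lambda\varepsilon$, so $x+v\in D$ and $x'+v\notin D$ for all $x'\in U_-$. ∎

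## 3 Construction of Local Discriminants

The norm of a polynomial, or of a tuple of polynomials, is the Euclidean norm of its coefficients. Translation is written $(\tau_zp)(\zeta)=p(z+\zeta)$. Let $\mathcal T$ be the space of $m$-tuples $p=(p_1,\dots,p_m)$ of polynomials on $\mathbb R^n$ of degree at most $k$, and let $E=\mathcal T\times\mathbb R^n$. Define

$$S_p:=\{z:\|z\|<10,\ |p_i(z)|>1\text{ for all }i\},\qquad \Lambda(t):=\log^2(2+t).$$

The first lemma distinguishes the components of $S_p$ by finitely many signs, each taking values in $\{-1,0,1\}$.

**Lemma 3.1** *There are nonzero polynomials $G_1,\dots,G_\nu$ on $E$, depending only on $n,k,m$, with the following property. If $z\in S_p$, $z'\in\mathbb R^n$, and*

$$\operatorname{sgn}G_l(\tau_zp,z)=\operatorname{sgn}G_l(\tau_{z'}p,z')\qquad(l=1,\dots,\nu),$$

*then $z$ and $z'$ are joined by a path in $S_p$.*

**Proof** The set $S=\{(p,z):z\in S_p\}$ is semialgebraic. Apply cylindrical decomposition, with the coordinates of $p$ listed first [6, Chapter 3, (2.11) and (3.5)]. This partitions $E$ into finitely many semialgebraic cells, each contained in $S$ or disjoint from it. Moreover, every nonempty fibre of a cell over a point $p$ is itself a cell, and so is path connected.

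Let $F_1,\dots,F_\nu$ be the nonzero polynomials occurring in descriptions of the cells by sign conditions. Points at which all the $F_l$ have the same signs lie in the same cell. Hence we can take $G_l(p,z)=F_l(\tau_{-z}p,z)$. ∎

The sign of $G_l$ at one point $\xi$ is sensitive to small errors in $\xi$. We shall use instead the whole polynomial $G_l(\xi+\cdot)$, scaled to have norm about $1$. The function $\|G(\xi+\cdot)\|$ is essentially Hörmander's weight $\widetilde G$ [7, Section 10.1]. The next lemma carries out the scaling with a rational function whose denominator varies slowly. It uses an alternating product over geometric scales, in the spirit of Newman [15].

**Lemma 3.2** *Let $G$ be a nonzero polynomial of degree $\kappa$ on $E$, and let $J\ge1$ be an integer. There are positive polynomials $A,B$ on $E$, of degree at most $2\kappa J$, such that*

1. *$c(G)\le\dfrac{A(\xi)}{B(\xi)}\,\|G(\xi+\cdot)\|\le C(G)$ whenever $\|\xi\|\le2^J$;*
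2. *$B(\xi+\eta)\le e^{C(G)\Lambda(\|\eta\|)}B(\xi)$ for all $\xi,\eta\in E$.*

*The constants do not depend on $J$.*

**Proof** Define

$$T_j(\xi)=\sum_{|\beta|\le\kappa}2^{j|\beta|}\left(\frac{\partial^\beta G(\xi)}{\beta!}\right)^2,\qquad A=2^{-\kappa J}\prod_{j=0}^{J-1}T_{2j+1},\qquad B=\prod_{j=0}^{J-1}T_{2j}.$$

Some derivative of $G$ of order $\kappa$ is a nonzero constant, so every $T_j$ is positive.

1\. Fix $\xi$ and let $\rho_j=T_{j+1}/T_j$. Then $1\le\rho_j\le2^\kappa$. The Cauchy–Schwarz inequality gives $T_{j+1}^2\le T_jT_{j+2}$, so $\rho_j$ is nondecreasing in $j$. Consequently

$$1\le\prod_{j=0}^{J-1}\frac{\rho_{2j+1}}{\rho_{2j}}\le\frac{\rho_{2J-1}}{\rho_0}\le2^\kappa .$$

On the other hand,

$$\left(\frac AB\right)^2T_0=4^{-\kappa J}T_0\prod_{j=0}^{J-1}\rho_{2j}^2=4^{-\kappa J}T_{2J}\prod_{j=0}^{J-1}\frac{\rho_{2j}}{\rho_{2j+1}}.$$

The terms with $|\beta|=\kappa$ show that $T_{2J}\ge c(G)4^{\kappa J}$. If $\|\xi\|\le2^J$, then $|\partial^\beta G(\xi)|\le C(G)2^{J(\kappa-|\beta|)}$, so $T_{2J}\le C(G)4^{\kappa J}$. Since $T_0=\|G(\xi+\cdot)\|^2$, the first claim follows.

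2\. For every polynomial $F$ on $E$ of degree at most $\kappa$, Taylor's formula gives

$$\|F(w+\cdot)\|\le(1+C(G)\|w\|)^\kappa\|F\|.$$

Now $T_{2j}(\xi)=\|F\|^2$ for $F=G(\xi+2^j\,\cdot)$. Taking $w=2^{-j}\eta$ and summing over $j$, we obtain

$$\log\frac{B(\xi+\eta)}{B(\xi)}\le2\kappa\sum_{j\ge0}\log\bigl(1+C(G)2^{-j}\|\eta\|\bigr).$$

There are $O(\log(2+\|\eta\|))$ terms with $2^j\le\|\eta\|$, each of size $O(\log(2+\|\eta\|))$. The other terms are bounded by a geometric series with bounded sum. ∎

We can now construct the local discriminants $Q_a$. The essential feature of the next lemma is that the function $\omega$ does not depend on the centre $a$.

**Lemma 3.3** *There is a constant $c_0\in(0,1/7]$ with the following property. Let $0<\varepsilon\le1/2$, let $h=c_0\varepsilon^{1/s}$, and let $(U_+,U_-)$ be $\varepsilon$-separated. Then there are a function $\omega:X\to(0,\infty)$ and, for each $a\in X$, polynomials $W_a,Q_a$ of degree at most $C\log(1/\varepsilon)$, such that for $x\in X$ and $t=\|x-a\|/h$:*

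1. *$e^{-C\Lambda(t)}\omega(x)\le W_a(x)\le e^{C\Lambda(t)}\omega(x)$;*
2. *$|Q_a(x)|\le e^{C\Lambda(t)}\omega(x)$;*
3. *$\pm Q_a(x)\ge W_a(x)$ if $x\in U_\pm$ and $t\le9$.*

**Proof**

*Step 1: Taylor polynomials.* Write $f=(f_1,\dots,f_m)$. For $a\in\mathbb R^n$ define $p_a\in\mathcal T$ by

$$p_a(z)=\frac1\varepsilon\sum_{|\beta|\le k}\frac{\partial^\beta f(a)}{\beta!}(hz)^\beta .$$

By Taylor's theorem, for $|\beta|\le k$ and all $z$,

$$\bigl\|\partial_z^\beta\bigl(\varepsilon^{-1}f(a+hz)-p_a(z)\bigr)\bigr\|\le Cc_0^s\|z\|^{s-|\beta|},$$

with $C$ independent of $c_0$. Fix $c_0$ so small that, for all $a$ and $i$,

$$|\varepsilon^{-1}f_i(a+hz)-p_{a,i}(z)|\le\tfrac14\qquad(\|z\|\le11).\tag{3.1}$$

The same estimate, used for all $\beta$, gives

$$\|\tau_zp_a-p_{a+hz}\|\le C(1+\|z\|)^s.\tag{3.2}$$

We also have

$$\|p_{a+v}-p_a\|\le C\qquad(\|v\|\le\lambda\varepsilon).\tag{3.3}$$

Indeed, a coefficient of order less than $k$ changes by at most $C\|v\|/\varepsilon$. A coefficient of order $k$ changes by at most $Ch^k\|v\|^{s-k}/\varepsilon$, which is bounded because $\|v\|\le Ch$.

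*Step 2: The weights.* Fix $a\in X$. For $x\in X$ put $z=(x-a)/h$ and

$$\xi_a(x)=(\tau_zp_a,z)\in E.$$

This is a polynomial function of $x$ of bounded degree. By (3.2),

$$\|\xi_a(x)-(p_x,0)\|\le C(1+t)^s.\tag{3.4}$$

Since $\|p_x\|\le C/\varepsilon$ and $t\le2\sqrt n/h$, we have $\|\xi_a(x)\|\le C/\varepsilon$. Choose $J\le C\log(1/\varepsilon)$ such that $\|\xi_a(x)\|\le2^J$ for all $a,x\in X$.

Let $A_l,B_l$ be given by Lemma 3.2 for this $J$ and the polynomial $G_l$ of Lemma 3.1. With a constant integer $K_0$ to be chosen in Step 4, define

$$W=(B_1\cdots B_\nu)^{K_0},\qquad W_a(x)=W(\xi_a(x)),\qquad\omega(x)=W(p_x,0).$$

Claim 1 follows from (3.4) and part 2 of Lemma 3.2, applied in both directions.

*Step 3: Separation by a fixed distance.* For $x\in X$, let $u_l(x)$ be the following polynomial in $(q,w)\in E$:

$$u_l(x)(q,w)=\frac{A_l(\xi_a(x))}{B_l(\xi_a(x))}\;G_l\bigl(\xi_a(x)+(\tau_zq,w)\bigr).$$

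We regard $u(x)=(u_1(x),\dots,u_\nu(x))$ as a vector of coefficients in a space of fixed dimension. The linear map $(q,w)\mapsto(\tau_zq,w)$ and its inverse have norm at most $C(1+t)^k$. Part 1 of Lemma 3.2 therefore gives

$$c(1+t)^{-C}\le\|u_l(x)\|\le C(1+t)^C.\tag{3.5}$$

We claim that there is a constant $\gamma>0$ such that

$$\|u(x)-u(x')\|\ge\gamma\tag{3.6}$$

whenever $x=a+hz\in U_+$ and $x'=a+hz'\in U_-$, with $\|z\|,\|z'\|\le9$.

Take the vector $v$ given for $x$ by Definition 2.4, and put $q_0=p_{a+v}-p_a$. By (3.3), $\|q_0\|\le C$. Let $\Omega\subset E$ be the closed ball with centre $(q_0,0)$ and radius $r_0$. Here $r_0\le1/2$ is a positive constant so small that a tuple in $\mathcal T$ of norm at most $r_0$ has all its components bounded by $1/4$ on $\{\|\zeta\|\le11\}$.

For $(q,w)\in\Omega$ put

$$p=\tau_{-w}(p_a+q),\qquad\Phi(\zeta)=a+v+h(\zeta-w).$$

Since $p_a+q=p_{a+v}+(q-q_0)$, estimate (3.1) at the centre $a+v$ shows that

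$$|p_i(\zeta)-\varepsilon^{-1}f_i(\Phi(\zeta))|\le\tfrac12\qquad(\|\zeta\|<10).$$

It follows that $\Phi(S_p)$ does not meet $Z$. It also follows that $z+w\in S_p$, because $\Phi(z+w)=x+v\notin Z_{2\varepsilon}$. As $\Phi(z'+w)=x'+v$, Definition 2.4 shows that no path in $S_p$ joins $z+w$ to $z'+w$.

Now

$$(\tau_{z+w}p,\,z+w)=\xi_a(x)+(\tau_zq,w),$$

and the same identity holds for $x'$ and $z'$. By Lemma 3.1, there is an $l$ for which $u_l(x)(q,w)$ and $u_l(x')(q,w)$ have different signs. For this $l$,

$$|u_l(x)(q,w)|\le|u_l(x)(q,w)-u_l(x')(q,w)|\le C\|u(x)-u(x')\|.$$

All the polynomials $u_l(x)$ are bounded by $C$ on $\Omega$, by (3.5). Hence

$$\max_{(q,w)\in\Omega}\ \prod_{l=1}^\nu|u_l(x)(q,w)|\le C\|u(x)-u(x')\|.\tag{3.7}$$

The left side of (3.7) is a continuous function of $u_1(x),\dots,u_\nu(x)$ and $q_0$. It is positive on the fixed compact set given by $c\le\|u_l\|\le C$ and $\|q_0\|\le C$, since a product of nonzero polynomials cannot vanish on a ball. It is therefore bounded below by a positive constant. This proves (3.6).

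*Step 4: The discriminant.* Let $Y_\pm=\{u(x):x\in U_\pm,\ \|x-a\|\le9h\}$. By (3.5), these sets lie in a fixed cube. By (3.6), the function

$$\Theta(u)=\max\{-2,\ 2-4\operatorname{dist}(u,Y_+)/\gamma\}$$

equals $\pm2$ on $Y_\pm$. If $Y_+$ is empty we take $\Theta=-2$.

The Lipschitz constant of $\Theta$ is at most $4/\gamma$. By Jackson's Theorem, a function with this Lipschitz constant can be approximated uniformly on the cube, to within $C/K_0$, by a polynomial of degree at most $K_0$. Thus there is a constant $K_0$, independent of $a$ and $\varepsilon$, and a polynomial $\Psi$ of degree at most $K_0$, such that $|\Psi-\Theta|\le1$ on the cube. In particular $|\Psi|\le3$ there, so $\|\Psi\|\le C$.

Define

$$Q_a(x)=W_a(x)\Psi(u(x)).$$

The factor $W_a$ clears all denominators, so $Q_a$ is a polynomial. Both $W_a$ and $Q_a$ have degree at most $CJ$. Claim 2 follows from claim 1 and (3.5). Claim 3 holds because $\pm\Psi\ge1$ on $Y_\pm$. ∎

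## 4 Polynomial Decision Regions

This section uses the following notation.

1. $\mathcal P_d^n$ is the space of polynomials on $\mathbb R^n$ of total degree at most $d$.
2. $\mathcal{CP}_d^n$ is the class of sets $\{x\in X:P(x)\ge0\}$ with $P\in\mathcal P_d^n$.
3. $\mathcal A_h$ is a maximal subset of $X$ whose points are at distance at least $h$ from one another. For a given $x\in X$ we write $t_a=\|x-a\|/h$. By maximality some $a\in\mathcal A_h$ has $t_a\le1$, and comparison of volumes gives

$$\#\{a\in\mathcal A_h:t_a\le t\}\le(2t+1)^n.\tag{4.1}$$

We combine the local discriminants using nonnegative polynomial weights, as is done with rational partitions of unity [5]. The weights are fast decreasing polynomials in the sense of Ivanov and Totik [9]. The case we need has a short direct proof.

**Lemma 4.1** *For $K\ge1$ and $0<h\le1$ there is a polynomial $\varphi\ge0$ on $\mathbb R^n$, of degree at most $CK/h$, such that*

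$$\varphi(x)\ge1\quad(\|x\|\le h),\qquad\varphi(x)\le e^{-K\Lambda(\|x\|/h)}\quad(9h\le\|x\|\le2\sqrt n).$$

**Proof** Let $R=2\sqrt n$, and let $I\ge0$ be the integer with $3^I\le R/h<3^{I+1}$. Writing $\|x\|=R\sin\theta$ with $0\le\theta\le\pi/2$, put

$$\psi_i(x)=\frac{\sin(3^i\theta)}{3^i\sin\theta},\qquad\psi=4\prod_{i=0}^I\psi_i^2.$$

Because $3^i$ is odd, $\psi_i$ is a polynomial in $\sin^2\theta$, and so extends to a polynomial in $x$ of degree $3^i-1$. Hence $\deg\psi\le3R/h$.

If $\|x\|\le h$, then $\theta\le\frac\pi23^{-I}$, so

$$\psi_i(x)\ge1-\frac{(3^i\theta)^2}6\ge1-\frac{\pi^2}{24}9^{i-I}.$$

The product of these lower bounds is at least $1-\frac{\pi^2}{24}\cdot\frac98>\frac12$. Therefore $\psi(x)\ge1$.

Now let $9\le t=\|x\|/h\le R/h$, and put $l=\lfloor\log_3t\rfloor$, so that $2\le l\le I$. Then

$$|\psi_i(x)|\le\min\Bigl\{1,\frac R{3^i\|x\|}\Bigr\}\le\min\{1,3^{I+1-i-l}\}.$$

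This gives $\psi(x)\le4\cdot3^{-l(l-1)}\le e^{-c_1\Lambda(t)}$ for an absolute constant $c_1>0$. Take $\varphi=\psi^{\lceil K/c_1\rceil}$. ∎

The main theorem bounds both the width of the corridor containing the errors and the misclassified volume. For the volume bound, all the errors can be placed on either chosen side of the boundary.

**Theorem 4.2** *Let $s\ge1$. There is a constant $C=C(n,s,m,L)$ such that the following hold for every $D\in\mathcal D(s,m,L)$ and every $d\ge1$.*

1. *There exists $P\in\mathcal P_d^n$ with $y_D(x)P(x)>0$ for all $x\in X$ outside $\partial D+Cd^{-s}$.*
2. *There exist $\Sigma_1,\Sigma_2\in\mathcal{CP}_d^n$ with $\Sigma_1\subset D\subset\Sigma_2$ and $\operatorname{vol}(\Sigma_2\setminus\Sigma_1)\le Cd^{-s}$.*

*In particular,*

$$\inf_{\Sigma\in\mathcal{CP}_d^n}V(D,\Sigma)\le\frac C{d^s}.$$

**Proof** Let $0<\varepsilon\le1/2$ and let $(U_+,U_-)$ be $\varepsilon$-separated. Take $h$, $\omega$ and $Q_a$ from Lemma 3.3, and $\varphi$ from Lemma 4.1. Define

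$$P(x)=\sum_{a\in\mathcal A_h}\varphi(x-a)Q_a(x).$$

Let $x\in U_\pm$. Every term with $t_a\le9$ contributes a nonnegative amount to $\pm P(x)$, and a term with $t_a\le1$ contributes at least $c\,\omega(x)$. For $K>C$, Lemma 3.3 and (4.1) therefore give

$$\frac{\pm P(x)}{\omega(x)}\ge c-\sum_{t_a>9}e^{-(K-C)\Lambda(t_a)}\ge c-\sum_{j\ge9}(2j+3)^ne^{-(K-C)\Lambda(j)}.$$

Here $c$ and $C$ do not depend on $K$. The last series converges, and its sum tends to zero as $K\to\infty$. Fix a constant $K$ for which the sum is less than $c$. Then $P>0$ on $U_+$ and $P<0$ on $U_-$, and

$$\deg P\le C/h+C\log(1/\varepsilon)\le C_1\varepsilon^{-1/s}$$

for a constant $C_1$.

Given $d$, take $\varepsilon=(C_1/d)^s$. If $\varepsilon>1/2$, then $d$ is bounded and the theorem is trivial after enlarging $C$. Otherwise, apply the construction to the three pairs of Lemma 2.5.

The first pair gives part 1. For the second pair, $\Sigma_1=\{x\in X:P(x)\ge0\}$ satisfies $D\setminus Z_{2\varepsilon}\subset\Sigma_1\subset D$. For the third, $\Sigma_2=\{x\in X:-P(x)\ge0\}$ satisfies $D\subset\Sigma_2\subset D\cup Z_{2\varepsilon}$. Part 2 now follows from Lemma 2.3. ∎

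**Corollary 4.3** *If $\partial D$ is piecewise smooth, then $d^r\,e(D,\mathcal{CP}_d^n)\to0$ as $d\to\infty$, for every $r>0$.*

**Proof** Apply Lemma 2.2 and Theorem 4.2 with $s=r+1$. ∎

Thus the bound $c\operatorname{area}(\partial D)/d^r$ of [3, Theorem 4.2] holds for all large $d$, whatever the value of $r$. We next show that neither Theorem 4.2 nor Corollary 4.3 can be improved, even if the constant is allowed to depend on $D$.

**Theorem 4.4** *Let $s\ge1$, and let $(\eta_d)$ be a sequence of positive numbers.*

1. *For each $d\ge1$ there exists $D\in\mathcal D(s,m,L)$ with $e(D,\mathcal{CP}_d^n)\ge cd^{-s}$.*
2. *If $\eta_d\to0$, there exists $D\in\mathcal D(s,m,L)$ with $e(D,\mathcal{CP}_d^n)\ge\eta_dd^{-s}$ for infinitely many $d$.*
3. *If $d^r\eta_d\to0$ for every $r$, there exists $D$ with piecewise smooth boundary such that $e(D,\mathcal{CP}_d^n)\ge\eta_d$ for infinitely many $d$.*

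**Proof** For a function $g$ of the first $n-1$ coordinates with $0\le g\le1/2$, let

$$D_g=\{x\in X:x(n)\le g(x)\}.$$

Its boundary lies in the graph of $g$ and $2n-1$ faces of $X$. So $D_g\in\mathcal D(s,m,L)$ if $\|g\|_s\le1$.

Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$, supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$. The *comb* of order $d$ and height $H$ on $[\alpha,\alpha+\ell]\subset[0,1]$ is the function

$$H\sum_{j=0}^db\Bigl(\frac{(d+1)(x(1)-\alpha)}\ell-j\Bigr).$$

Its norm $\|\cdot\|_s$ is at most $C(s)H(d/\ell)^s$. We claim that if $g$ agrees with this comb for $x(1)\in[\alpha,\alpha+\ell]$, then

$$e(D_g,\mathcal{CP}_d^n)\ge H\ell/8.\tag{4.2}$$

Let $P\in\mathcal P_d^n$. Fix $t\in[1/8,3/8]$, $x(2),\dots,x(n-1)\in[-1,1]$ and $x(n)\in(0,H)$. The $2d+2$ collinear points with

$$x(1)=\alpha+\frac{\ell(t+j/2)}{d+1},\qquad j=0,\dots,2d+1,$$

lie alternately inside and outside $D_g$. Add a small positive constant to $P$, so that it is nonzero at these points and classifies them as before.

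If $M$ of the points are misclassified, then at least $2d+1-2M$ consecutive pairs are correctly classified. Each such pair encloses a sign change of the polynomial on the line. Hence $2d+1-2M\le d$, that is, $M\ge(d+1)/2$. As $t$ varies, the points sweep out disjoint intervals of length $\ell/(4(d+1))$. Integrating over $t$ and the remaining coordinates proves (4.2).

For part 1, use one comb on $[0,1]$ with $H=cd^{-s}$.

For parts 2 and 3, let $g$ be the sum over $j\ge1$ of combs of order $d_j$ and height $H_j$ on the intervals $[1-2^{1-j},1-2^{-j}]$, where $d_1<d_2<\cdots$. By (4.2), the error at degree $d_j$ is at least $2^{-j-3}H_j$.

In part 2 take $H_j=c\,2^{-j(s+1)}d_j^{-s}$, with $c$ so small that $\|g\|_s\le1/2$. Choose $d_j$ so large that $\eta_{d_j}\le c\,2^{-j(s+2)-3}$.

In part 3 take $H_j=2^{j+3}\eta_{d_j}$. Choose $d_j$ so large that the $j$-th comb and its derivatives of order up to $j$ are bounded by $2^{-j-1}$. Then $g$ is $C^\infty$, so $\partial D_g$ is piecewise smooth. ∎

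Part 2 also explains why the pieces of the boundary must be compact. Take $n=2$, $s=1$ and $\eta_d=1/\log(2+d)$. The boundary constructed there consists of three segments and one noncompact $C^\infty$ arc of finite length. Its error is not $O(d^{-r})$ for any $r>1$.

## 5 Neural Network Decision Regions

The local discriminants can also be combined with Gaussian weights. Centres are then needed only near $\partial D$, which saves one dimension. The notation is as follows.

1. $\sigma(t)=1/(1+e^{-t})$ is the logistic sigmoid.
2. $\mathcal S_N^n$ is the set of networks with one hidden layer of $N$ nodes,
$$\alpha_0+\sum_{i=1}^N\alpha_i\sigma(\gamma_i^\top x+\delta_i),\qquad\alpha_i,\delta_i\in\mathbb R,\quad\gamma_i\in\mathbb R^n.$$
No bound is placed on the parameters.
3. $\mathcal{CS}_N^n$ is the class of positive domains in $X$ of members of $\mathcal S_N^n$.

For the lower bound we restrict networks to a grid, where they become rational functions of suitable parameters, and count sign patterns. This method is used by Bartlett and Williamson [1] and by Maiorov and Meir [13]. It rests on the following result from [18].

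**Theorem 5.1 (Warren)** *Consider $M$ real polynomials of degree at most $\Delta\ge1$ in $\mu\le M$ variables. The number of vectors in $\{-1,1\}^M$ which occur as their signs at a common point is at most $(4e\Delta M/\mu)^\mu$.*

**Theorem 5.2** *For $s\ge1$ and $N\ge2$,*

$$c\left(\frac1{N\log N}\right)^{\frac s{n-1}}\le\sup_{D\in\mathcal D(s,m,L)}e(D,\mathcal{CS}_N^n)\le C\left(\frac{(\log N)^n}N\right)^{\frac s{n-1}}.$$

**Proof**

*Upper bound.* Let $0<\varepsilon\le1/2$. Apply Lemma 3.3 to the first pair $(U_+,U_-)$ of Lemma 2.5, noting that both sets are compact. Let

$$\mathcal A'=\mathcal A_h\cap(\partial D+6h).$$

The open balls of radius $h/2$ about these points are disjoint and lie in $\partial D+7h$. So $\#\mathcal A'\le Ch^{1-n}$ by Lemma 2.3. Define

$$R_a=\begin{cases}Q_a&\text{if }\operatorname{dist}(a,\partial D)\le2h,\\y_D(a)W_a&\text{otherwise,}\end{cases}\qquad F(x)=\sum_{a\in\mathcal A'}e^{-K\|x-a\|^2/h^2}R_a(x).$$

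Fix $x\in U_+\cup U_-$. Call $a\in\mathcal A'$ *good* if $y_D(x)R_a(x)\ge W_a(x)$, and *bad* otherwise. We claim that there is a good $a_0$ such that

$$t_a\ge t_{a_0}+1\quad\text{for every bad }a.\tag{5.1}$$

Write $\rho=\operatorname{dist}(x,\partial D)$. Suppose first that $\rho\le5h$. Choose $a_0\in\mathcal A_h$ within $h$ of $x$; then $a_0\in\mathcal A'$. Every $a\in\mathcal A'$ with $t_a\le2$ is good. Indeed, either $R_a=Q_a$ and Lemma 3.3 applies, or the segment from $a$ to $x$ misses $\partial D$ and $y_D(a)=y_D(x)$. This gives (5.1).

Suppose next that $\rho>5h$. On a shortest segment from $x$ to $\partial D$, take the point at distance $5h$ from $\partial D$. Choose $a_0\in\mathcal A_h$ within $h$ of this point. Then $a_0\in\mathcal A'$ and $\|x-a_0\|\le\rho-4h$. Every $a\in\mathcal A'$ with $\|x-a\|<\rho-2h$ satisfies $\operatorname{dist}(a,\partial D)>2h$ and $y_D(a)=y_D(x)$, and so is good. Again (5.1) holds.

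For bad $a$, (5.1) gives $t_a\ge1$, $t_a^2-t_{a_0}^2\ge t_a$ and $\Lambda(t_{a_0})\le\Lambda(t_a)$. Hence Lemma 3.3 yields

$$\frac{y_D(x)F(x)}{e^{-Kt_{a_0}^2}W_{a_0}(x)}\ge1-\sum_{a\in\mathcal A_h,\ t_a\ge1}e^{-Kt_a+C\Lambda(t_a)}.$$

By (4.1), the right side is positive for a sufficiently large constant $K$. So $y_DF>0$ on $U_+\cup U_-$.

Multiplying $F$ by $e^{K\|x\|^2/h^2}$ preserves its sign and gives a function of the form

$$\sum_{a\in\mathcal A'}c_aR_a(x)e^{\gamma_a^\top x}.$$

In each $R_a$, replace $x(i)$ by $(e^{\theta x(i)}-1)/\theta$, which tends to $x(i)$ uniformly on $X$ as $\theta\to0$. Each term becomes a linear combination of at most $(1+\deg R_a)^n$ exponentials $e^{\gamma^\top x}$. Each exponential is in turn the uniform limit on $X$ of $e^T\sigma(\gamma^\top x-T)$ as $T\to\infty$.

By compactness, sufficiently close approximations keep the correct strict signs on $U_+\cup U_-$. We obtain a network with at most

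$$C\varepsilon^{-(n-1)/s}\log^n(1/\varepsilon)$$

nodes which errs only in $\partial D+2\lambda\varepsilon$. By Lemma 2.3 its misclassified volume is at most $C\varepsilon$.

For large $N$, take $\varepsilon=(C_2(\log N)^n/N)^{s/(n-1)}$, with the constant $C_2$ large enough that the number of nodes is at most $N$. The remaining values of $N$ are covered by enlarging $C$.

*Lower bound.* Let $\ell\ge1$ be an integer, let $\Gamma=\{0,\dots,\ell-1\}^{n-1}$, and put $M=\ell^{n-1}$. With $b$ and $D_g$ as in the proof of Theorem 4.4, define for $\chi\in\{0,1\}^\Gamma$

$$g_\chi(x)=H\sum_{j\in\Gamma}\chi_j\prod_{l=1}^{n-1}b(\ell x(l)-j(l)),\qquad H=c\ell^{-s}.$$

The summands have disjoint supports, so $D_{g_\chi}\in\mathcal D(s,m,L)$ if $c$ is small. Let

$$I_0=\Bigl[\frac1{8\ell},\frac3{8\ell}\Bigr]^{n-1}\times(0,H).$$

The boxes $I_0+(j/\ell,0)$ are disjoint. The $j$-th box lies inside $D_{g_\chi}$ if $\chi_j=1$, and outside it if $\chi_j=0$.

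Suppose that for every $\chi$ some network in $\mathcal S_N^n$ has misclassified volume at most

$$M\operatorname{vol}(I_0)/8=4^{1-n}H/8.$$

By averaging, there is an $x_0\in I_0$ such that this network misclassifies at most $M/8$ of the points $x_0+(j/\ell,0)$. Increase $\alpha_0$ slightly, so that the values at these points are nonzero and their classification is unchanged. The values have the form

$$\alpha_0+\sum_{i=1}^N\frac{\alpha_i}{1+\beta_i\prod_{l=1}^{n-1}w_{il}^{\,j(l)}},\qquad\beta_i,w_{il}>0,$$

where $x_0$ has been absorbed into the $\beta_i$.

Clearing the positive denominators gives $M$ fixed polynomials in the $\mu=(n+1)N+1$ variables $\alpha_i,\beta_i,w_{il}$, of degree at most $\Delta=nN\ell+1$. Every $\chi$ differs in at most $M/8$ places from the classification given by one of their sign patterns. A Hamming ball of radius $M/8$ has at most $2^{0.55M}$ elements. If $M\ge\mu$, Theorem 5.1 therefore gives

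$$2^{0.45M}\le(4e\Delta M/\mu)^\mu,\qquad\text{and so}\qquad M\le CN\log(NM).$$

Take $\ell=\lceil(C_3N\log N)^{1/(n-1)}\rceil$. For a sufficiently large constant $C_3$ we have $M\ge\mu$, and the last inequality fails. Hence for some $\chi$,

$$e(D_{g_\chi},\mathcal{CS}_N^n)\ge4^{1-n}H/8\ge c(N\log N)^{-s/(n-1)}.\qquad∎$$

We can now compare the two classes. The space $\mathcal P_d^n$ has of order $d^n$ parameters. By Theorems 4.2 and 4.4, its worst case error with $N$ parameters has exact order $N^{-s/n}$. Logistic networks have exponent $s/(n-1)$, and so are strictly more efficient in terms of the number of parameters.

The same conclusion holds for the networks of [3], which have two hidden layers with $d^n+1$ nodes in the second, when their sigmoid is logistic. Since $(4\sigma(\theta t)-2)/\theta\to t$ uniformly on bounded sets as $\theta\to0$, those networks approximate every member of $\mathcal S_{d^n}^n$ uniformly on $X$. They therefore reproduce the strict signs obtained above, and their error on $\mathcal D(s,m,L)$ is $O\bigl((\log d/d)^{ns/(n-1)}\bigr)$.

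## 6 Concluding Remarks

The smoothness of the boundary pieces provides the scale of conditions sought in [3]. Pieces of smoothness $s$ give polynomial degree of approximation exactly $s$. Corners, tangencies and even infinitely many connected components do not change the order of the worst case error.

Several quantitative questions remain. Our constants come from a cylindrical decomposition and a compactness argument, and we have not estimated their growth with $n$ or $m$. For networks, the upper and lower bounds in Theorem 5.2 differ by a power of $\log N$. The network construction also uses the exponential tail of the logistic function and allows very large parameters. It does not determine the rate for bounded parameters or for a general sigmoid.
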